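# Minimax Estimation of the Asymptotic Variance of Finite-Range Random Fields: The Cubic Condition, Sparsity and the Fourth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prause and Steland showed that lag-truncation estimators of the asymptotic variance of a φ-mixing random field with four moments are consistent if the cube of the largest lag is small relative to the side length of the sample. They also proposed thresholding, to profit from vanishing autocovariances. We determine how far any estimator can improve on this in the worst case.

We consider centered, real-valued, strictly stationary fields whose dependence is confined to a known window of $M$ lags. At most $s\ge3$ autocovariances are non-zero, and the spectral density and a moment of order $\nu>2$ are bounded. For a rectangular sample of $N$ sites which contains the window, we find the minimax mean squared error up to constants, for all $s$, $M$ and $N$. For $\nu=4$ it is of order $\min\{1,Ms^2\log(eM/s)/N\}$. Without sparsity, uniformly consistent estimation is therefore possible if and only if $M^3/N\to0$. For cubic windows and samples this is the condition of Prause and Steland. The fourth moment is critical: the rate has one regime in $s$ for $\nu\le4$ and three for $\nu>4$.

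For $\nu=4$, the cut-off estimator with constant weights and deterministic thresholds has maximal risk of order at least $M^3/N$, however sparse the autocovariances are. We construct estimators, depending on $s$ and $\nu$, which attain the minimax rate.

**MSC 2010 subject classifications:** 62C20, 62M40, 60G60, 62M15.

**Keywords and phrases:** Long-run variance, $m$-dependence, minimax lower bound, random field, sparsity, thresholding estimator.

## 1. Introduction

Tests for departures of an image from a reference are often based on the sum of the residuals over all pixels. If the noise is a centered stationary field $\{\xi_x:x\in\mathbb Z^q\}$, this sum has to be standardized by an estimate of the asymptotic variance
$$\sigma^2=\sum_{j\in\mathbb Z^q}\gamma(j),\qquad \gamma(j)=\mathbb E(\xi_0\xi_j).$$
Suppose the field is observed on $\Gamma_n=\prod_{i=1}^q\{1,\dots,n_i\}$, and put
$$\Lambda=\{j:|j_i|\le m_i\text{ for all }i\},\qquad M=|\Lambda|,\qquad N=|\Gamma_n|,\qquad K=N/M.$$
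Let $\hat\gamma_n(j)$ be the average of $\xi_x\xi_{x+j}$ over the $x$ with $x,x+j\in\Gamma_n$. Prause and Steland [17] study weighted versions of
$$\hat\sigma_n^2=\sum_{j\in\Lambda}\hat\gamma_n(j),\qquad \hat\sigma^2_{n,c}=\sum_{j\in\Lambda}\hat\gamma_n(j)\,1\{|\hat\gamma_n(j)|>c_n(j)\}.\tag{1.1}$$
Under φ-mixing and a fourth moment they obtain consistency if $(\max_i m_i)^3/\min_i n_i\to0$. Their variance bound is of order $M^3/N$ for cubic windows and samples. The cut-off estimator $\hat\sigma_{n,c}^2$ is meant for fields in which most autocovariances vanish. Two questions arise. Can some other estimator avoid the cube? And how much can be gained from sparsity?

Lower bounds for spectral quantities are usually derived from Gaussian models. See [16, 7], and [12] for cluster dependence. Such models cannot explain the cube, since for a Gaussian field with bounded spectral density the variance of $\hat\sigma_n^2$ is $O(M/N)$. The cube does occur in Berk's central limit theorem for $m$-dependent arrays [2], whose condition $m^{2+2/\delta}/n\to0$ refers to $2+\delta$ moments.

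The closest results on sparsity concern Gaussian sequence models. Collier, Comminges and Tsybakov [8] found the rate $s^2\log(1+M/s^2)$ for the sum of an $s$-sparse vector in unit white noise. Kotekal and Gao [13, 14] studied an unknown common shift of all coordinates. In [14] the rate for $M$ times the shift is $s^2/\log(es^2/M)$ when $\sqrt M<s\le M/4$, a regime for which they also credit independent work of Carpentier and Verzelen. Norms of sparse vectors in correlated Gaussian noise are treated in [19]. For autocovariances the noise is non-Gaussian, its law is unknown, and it is tied to the signal by positive definiteness. To our knowledge, the minimax risk under a moment bound and a given range of dependence was not known, with or without sparsity.

We determine this risk for every moment order $\nu>2$. For $\nu\le4$ there is no elbow at $s=\sqrt M$, in contrast to the sequence models. For $\nu>4$ both Gaussian rates appear, followed by a third regime governed by Berk's exponent. Our statements concern the worst case over a class of fields. They do not say that the cubic condition is needed for any one fixed field.

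Section 2 states the minimax rate. Section 3 deals with the cut-off estimator and with optimal estimators. All proofs are in Section 4.

## 2. Minimax Estimation of the Asymptotic Variance

### 2.1 The class of random fields

Throughout, $q\ge1$, $\nu>2$, $m_i\ge1$ and $n_i\ge2m_i+1$. The letters $c,C$ denote positive constants depending only on $q$ and $\nu$, and $\asymp$ means equality up to such constants.

**Assumption 1.** The field $\xi$ is real-valued, centered and strictly stationary, and:

- (A1) for each $i$, the families $\{\xi_x:x_i\le0\}$ and $\{\xi_x:x_i>m_i\}$ are independent;
- (A2) $\mathbb E|\xi_0|^\nu\le1$, and $\sum_j\gamma(j)\cos(j\cdot x)\le1$ for all $x\in\mathbb R^q$;
- (A3) $\gamma(j)\ne0$ for at most $s$ lags $j$.

Let $\mathcal F_\nu(m,s)$ be the class of these fields. Their autocovariances vanish outside $\Lambda$, and $0\le\sigma^2\le1$. For $s=M$, condition (A3) is void. The minimax risk is
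$$\mathcal R=\inf_{\tilde\sigma^2}\ \sup_{\xi\in\mathcal F_\nu(m,s)}\mathbb E(\tilde\sigma^2-\sigma^2)^2,$$
where the infimum is over all measurable functions of $\{\xi_x:x\in\Gamma_n\}$.

### 2.2 The minimax risk

Define
$$\psi=\begin{cases}
s^2\Big(\dfrac{\log(eM/s)}{K}\Big)^{2-4/\nu}, & 2<\nu\le4,\\[3mm]
\dfrac{s^2\log(1+M/s^2)}{K}, & \nu>4,\ s\le\sqrt M,\\[3mm]
\dfrac1K\min\Big\{\dfrac{s^2}{\log(es^2/M)},\ M^{\nu/(\nu-2)}\Big\}, & \nu>4,\ s>\sqrt M.
\end{cases}$$

**Theorem 2.1.** *For all $m,n$ as above and all integers $3\le s\le M$, we have $\mathcal R\asymp\min\{1,\psi\}$.*

Since $\gamma$ is even, $s=3$ is the first case in which the position of a non-zero autocovariance is unknown.

Along a sequence of triples $(m,n,s)$, call an estimator *uniformly consistent* if $\sup_{\mathcal F_\nu(m,s)}\mathbb P(|\tilde\sigma^2-\sigma^2|>\varepsilon)\to0$ for every $\varepsilon>0$.

**Corollary 2.1.**

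*(a) For $s=M$, a uniformly consistent estimator exists if and only if $M^{2+2/(\nu-2)}/N\to0$. For $\nu=4$, $m_i\equiv m$ and $n_i\equiv n$, this means $m^3/n\to0$.*

*(b) For $\nu=4$ and $3\le s\le M$, such an estimator exists if and only if $Ms^2\log(eM/s)/N\to0$.*

Thus the condition of [17] cannot be relaxed uniformly over the fields whose range fits the lag window, whichever estimator is used.

The theorem also shows that the moment assumption of [17] is a boundary case. For $\nu=4$, every $s=o(M)$ improves the order of $\psi$. For $\nu>4$, sparsity is of no use once $s^2$ exceeds a multiple of $M^{\nu/(\nu-2)}\log M$. If $s=M^\beta$ with $1/2<\beta<\nu/(2\nu-4)$ and $\nu>4$, then $\psi$ is of order $s^2/(K\log M)$. At $\nu=4$ it is of order $s^2(\log M)/K$.

### 2.3 Discussion of the mixing assumptions

Condition (A1) says that the half-space coefficient $\varphi(i;m_i+1)$ of [9, 17] is zero. For $\nu\ge4$, every field in our class therefore satisfies the assumptions of [17].

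For $q\ge2$ the converse holds up to scaling and the choice of $m$, by an observation of Bradley [4]. Under φ-mixing, the joint law of two separated half-spaces and the product of their laws are both ergodic under translation along another axis. They are therefore equal or mutually singular, so each coefficient is $0$ or $1$. Hence, in dimension at least two, the range of dependence is the natural parameter of the model of [17]. This remark is not used in the proofs.

## 3. Threshold Estimation of the Asymptotic Variance

### 3.1 Cut-off estimation

**Theorem 3.1.** *Let $\nu=4$ and $1\le s\le M$. The estimators (1.1) satisfy, for all deterministic real thresholds $c_n(j)$,*
$$\sup_{\mathcal F_4(m,s)}\mathbb E(\hat\sigma_n^2-\sigma^2)^2\le C\frac{M^3}N,\qquad \sup_{\mathcal F_4(m,s)}\mathbb E(\hat\sigma_{n,c}^2-\sigma^2)^2\ge c\frac{M^3}N.$$

So $\hat\sigma_n^2$ is rate optimal for $s=M$ and $M^3\le N$, and no choice of thresholds improves the order of its maximal risk. The lower bound is caused by rare large values in an uncorrelated field. It concerns the mean squared error only, and it suggests thresholding more robust estimates.

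Consider the sites $x$ with $x_i\in m_i+1+(3m_i+1)\mathbb N_0$ and $x_i+m_i\le n_i$ for all $i$. Their number $L$ satisfies $3^{-q}K\le L\le K$. The windows $x+\Lambda$ lie in $\Gamma_n$. They are mutually independent, as one sees by applying (A1) to one coordinate after another. The sample therefore contains independent copies $V_1,\dots,V_L$ of
$$V=(\xi_0\xi_j)_{j\in\Lambda},\qquad \mathbb EV(j)=\gamma(j).$$

The *median of means* of $\ell$ variables with $k\le\ell$ groups is a median of the averages over $k$ disjoint groups of size $\lfloor\ell/k\rfloor$. For its use with fewer than two moments see [5], and for its combination with thresholding see [1].

**Theorem 3.2.** *Let $2<\nu\le4$, $3\le s\le M$ and $k=6+\lceil2\log_2(M/s)\rceil\le L$. Let $\tilde\gamma(j)$ be the median of means of $V_1(j),\dots,V_L(j)$ with $k$ groups, and put $\delta=64(k/L)^{1-2/\nu}$. Then*
$$\sum_{j\in\Lambda}\tilde\gamma(j)\,1\{|\tilde\gamma(j)|>\delta\}$$
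*has mean squared error at most $C\psi$ on $\mathcal F_\nu(m,s)$.*

### 3.2 More than four moments

Let $\nu>4$. Put $t=2(\nu-2)/\nu\in(1,2)$, let $t'=t/(t-1)$, and fix an integer $R\ge t'+1$. Substitute $\sin x$ into the Taylor polynomial of degree $2R$ of $\arcsin$. This gives a real odd trigonometric polynomial $T(x)=\sum_r\beta_re^{\mathrm irx}$ such that $S(x)=x-T(x)$ is $O(|x|^{2R+1})$ at zero. Hence there is a constant $C_0\ge1$ such that, for all real $x$,
$$|T(x)|\le C_0,\qquad |S^{(h)}(x)|\le C_0^h\ \ (h\ge1),\qquad |S^{(h)}(x)|\le C_0|x|^R\ \ (0\le h\le R).\tag{3.1}$$
Put $C_1=4C_0^2$.

We use $S$ as a smooth cut-off function and estimate its values without bias. Trigonometric functions are used in this way for Gaussian data in [6, 14]. As the noise law is unknown here, we use the Poisson estimator of an exponential, familiar from Monte Carlo methods [3].

Let $\ell=\lfloor L/2\rfloor$ and $\lambda=\ell/2$, and let $\Pi$ be Poisson with mean $\lambda$, independent of the data. For vectors $U_1,U_2,\dots\in\mathbb R^\Lambda$, $\mu\in\mathbb R$, $\alpha>0$ and $\omega=\sqrt{\alpha\lambda}$, define the real numbers
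$$\hat S_j=\omega\mu+\frac\omega\lambda\sum_{b\le\Pi}U_b(j)-\sum_r\beta_re^{\mathrm ir\omega\mu}\prod_{b\le\Pi}\Big(1+\frac{\mathrm ir\omega U_b(j)}\lambda\Big).$$
The estimator is $\omega^{-1}\sum_{j\in J}\hat S_j$ if $\Pi\le\ell$, and zero otherwise. Its ingredients are chosen as follows.

- **(E1)** For $s\le\sqrt M$, let $k=6+\lceil\log_2(M/s^2)\rceil$. Let $\tilde\gamma(j)$ be the median of means of $V_1(j),\dots,V_\ell(j)$ with $k$ groups. Take $J=\{j:|\tilde\gamma(j)|>64\sqrt{k/\ell}\}$, $U_b=V_{\ell+b}$, $\mu=0$ and $\alpha=1$.
- **(E2)** For $s>\sqrt M$, let $k=4R+2$ and $\bar V_b=M^{-1}\sum_jV_b(j)$. Let $\mu$ be the median of means of $\bar V_1,\dots,\bar V_\ell$ with $k$ groups. Take $J=\Lambda$, $U_b(j)=V_{\ell+b}(j)-\bar V_{\ell+b}$ and $\alpha=\log(es^2/M)/C_1$.

**Theorem 3.3.** *Let $\nu>4$ and $3\le s\le M$. The following bounds on the mean squared error hold on $\mathcal F_\nu(m,s)$.*

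*(a) The estimator $L^{-1}\sum_b\sum_jV_b(j)$ has error at most $CM^{\nu/(\nu-2)}/K$.*

*(b) If $s\le\sqrt M$ and $k\le\ell$, then (E1) has error at most $Cs^2\log(1+M/s^2)/K$.*

*(c) If $s>\sqrt M$ and $k\le\ell$, then (E2) has error at most $Cs^2/(K\log(es^2/M))$.*

By Jensen's inequality, averaging over $\Pi$ removes the randomization without increasing the risk.

### 3.3 Concluding remarks

The optimal estimators require $m$, $s$ and $\nu$ to be known, and their constants are not tuned for practical use. Adaptation to these parameters, an unknown mean and multivariate fields are not treated here.

## 4. Proofs

### 4.1 Proofs of Section 2

The lower bounds use fields made of randomly placed patches of plane waves. Put
$$B=\prod_i\{0,\dots,m_i\},\qquad \tau(j)=\prod_i\Big(1-\frac{|j_i|}{m_i+1}\Big)_+=\frac{|B\cap(B-j)|}{|B|},$$
so that $\sum_j\tau(j)=|B|\ge2^{-q}M$. Let
$$\Theta=\{(2\pi j_i/(2m_i+1))_{i\le q}:j\in\Lambda\},$$
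and write $\langle\,\cdot\,\rangle$ for the average over $\theta\in\Theta$. For $j,l\in\Lambda$,
$$\langle\cos(j\cdot\theta)\cos(l\cdot\theta)\rangle=\tfrac12\big(1\{j=l\}+1\{j=-l\}\big).\tag{4.1}$$
Let $\Lambda_+$ contain one lag from each pair $\pm j$ in $\Lambda\setminus\{0\}$.

Let $f\ge0$ and $a>0$ be functions on $\Theta$. Independently for each $u\in\mathbb Z^q$ and $\theta\in\Theta$, generate a Poisson number of patches with mean $f(\theta)/(a(\theta)M|B|)$. Each patch has its own independent phase $\zeta$, uniform on $[0,2\pi]$, and is the function
$$x\mapsto\sqrt{2a(\theta)}\,\cos(\theta\cdot(x-u)+\zeta)\,1_B(x-u).$$
Let $X^{f,a}$ be the sum of all patches. Call $(f,a)$ *admissible* if $0\le f\le4$ and $\langle fa^{\nu/2-1}\rangle\le8$.

**Lemma 4.1.**

*(a) $X^{f,a}$ is centered and strictly stationary, satisfies (A1), and has autocovariances $\tau(j)\langle f\cos(j\cdot\theta)\rangle$. If $f=\sum_{l\in\Lambda}z_l\cos(l\cdot\theta)$, these equal $\tau(j)(z_j+z_{-j})/2$, and the asymptotic variance is $\sum_lz_l\tau(l)$.*

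*(b) There is $\kappa=\kappa(\nu)>0$ such that $\kappa X^{f,a}$ satisfies (A2) for every admissible pair.*

*(c) Fix $a$. Let $\mathbb P_f$ be the law of the numbers of patches of each frequency which meet $\Gamma_n$. Given these counts, the law of the sample does not depend on $f$. There is $K'\in[K,3^qK]$ such that the likelihood ratios $\mathcal L_g=d\mathbb P_{f+g}/d\mathbb P_f$ satisfy*
$$\mathbb E_f(\mathcal L_g\mathcal L_{g'})=\exp\big(K'\langle gg'/(fa)\rangle\big),\tag{4.2}$$
*provided $f+g\ge0$, $f+g'\ge0$, and $g=g'=0$ where $f=0$ (with $0/0=0$).*

*Proof.* (a) Patches are symmetric in law, and no patch meets both half-spaces in (A1). A patch covering $x$ and $x+j$ contributes $a(\theta)\cos(j\cdot\theta)$ to the covariance, and it has $|B|\tau(j)$ possible positions. The last claims follow from (4.1).

(b) The Fejér kernel $F_B(x)=\sum_j\tau(j)\cos(j\cdot x)$ is non-negative, and $\langle F_B(x\pm\theta)\rangle=1$. So the sum in (A2) equals
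$$\tfrac12\big\langle f(\theta)\,(F_B(x-\theta)+F_B(x+\theta))\big\rangle\le4.$$
Rosenthal's inequality [18] for independent centered variables reads
$$\mathbb E\Big|\sum Y_b\Big|^\nu\le C\Big\{\Big(\sum\mathbb EY_b^2\Big)^{\nu/2}+\sum\mathbb E|Y_b|^\nu\Big\}.$$
Write the compound Poisson variable $X_0^{f,a}$ as a sum of i.i.d. terms and let their number tend to infinity. This gives
$$\mathbb E|X_0^{f,a}|^\nu\le C\big(\langle f\rangle^{\nu/2}+\langle fa^{\nu/2-1}\rangle\big)\le C.$$

(c) The counts are independent Poisson variables with means $K'f(\theta)/(a(\theta)M)$, where $K'=\prod_i(n_i+m_i)/(m_i+1)$. Given the counts, positions and phases are independent and uniform. For Poisson laws with means $v+w$ and $v+w'$, the likelihood ratios with respect to the mean $v$ have inner product $e^{ww'/v}$. Multiplying over $\theta$ gives (4.2). ∎

We use the following standard argument twice. Suppose that $f$ and all values of a random $f+g$ are admissible with the same $a$ and give fields satisfying (A3). Suppose also that adding $g$ increases the asymptotic variance by at least $\Delta$. With $g'$ an independent copy of $g$,
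$$\mathbb E\exp\big(K'\langle gg'/(fa)\rangle\big)\le2\quad\Longrightarrow\quad\mathcal R\ge c\Delta^2.\tag{4.3}$$
Indeed, by (4.2) the mixture has $\chi^2$-divergence at most $1$ from $\mathbb P_f$, hence total variation distance at most $1/2$. Any estimator, applied to $\kappa X$, therefore errs by at least $\kappa^2\Delta/2$ with probability at least $1/4$ for one of these fields.

**Proof of the lower bound in Theorem 2.1.**

***Case 1: $2<\nu\le4$.*** Choose integers $1\le h_i\le\lceil m_i/2\rceil$ which are maximal subject to $3\prod_i(2h_i-1)\le s$. Put $H=\prod_i\{0,\dots,h_i-1\}$. Either all $h_i$ equal $\lceil m_i/2\rceil$, or $9\prod_i(2h_i-1)>s$. In both cases $cs\le|H|\le s$. Let
$$F(\theta)=\frac1{|H|}\Big|\sum_{y\in H}e^{\mathrm iy\cdot\theta}\Big|^2=\sum_y\tau_H(y)\cos(y\cdot\theta),\qquad\tau_H(y)=\frac{|H\cap(H-y)|}{|H|}.$$
Then $0\le F\le|H|$, $\langle F\rangle=1$ and $\sum_y\tau_H(y)=|H|$. Put
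$$D=\{d:d_i\in h_i\mathbb Z,\ 0\le d_i\le m_i/4\text{ for all }i\},\qquad k=\log(1+|D|).$$
Since $|D|\ge\max\{1,cM/s\}$, we have $k\ge c\log(eM/s)$. Define
$$\rho=\min\{|H|^{-1},(k/K')^{1-2/\nu}\},\qquad a\equiv K'\rho/k,\qquad f=\rho F,\qquad g_d=\rho F\cos(d\cdot\theta),$$
and let $d$ be uniform on $D$.

We have $0\le f+g_d\le2\rho F\le2$ and $\rho a^{\nu/2-1}=\rho^{\nu/2}(K'/k)^{\nu/2-1}\le1$. So all pairs are admissible. Moreover,
$$g_d=\rho\sum_y\tau_H(y)\cos((y+d)\cdot\theta),$$
where $|y_i+d_i|\le3m_i/4$ whenever $\tau_H(y)>0$. By Lemma 4.1(a), there are at most $3\prod_i(2h_i-1)\le s$ non-zero autocovariances, and we may take $\Delta=4^{-q}\rho|H|$. By (4.1),
$$K'\langle g_dg_{d'}/(fa)\rangle=\tfrac k2\big(\tau_H(d-d')+\tau_H(d+d')\big)\le k\,1\{d=d'\}.$$
Here we used that, for $d\ne d'$, both $d\pm d'$ are non-zero elements of $\Lambda$ with $i$-th coordinate in $h_i\mathbb Z$. The expectation in (4.3) is thus at most $1+(e^k-1)/|D|=2$. Hence $\mathcal R\ge c(\rho|H|)^2\ge c\min\{1,\psi\}$.

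***Case 2: $\nu>4$, small $s$.*** We use a sparse prior in the manner of [11, 8]. Let $M'\asymp M$ be the number of $j\in\Lambda_+$ with $|j_i|\le\lceil m_i/2\rceil$ for all $i$. These lags have $\tau(j)\ge2^{-q}$. Put
$$r=\min\{\lfloor(s-1)/2\rfloor,M'\}\asymp s,\qquad v=\lfloor M'/r\rfloor\asymp M/s.$$
Form $r$ disjoint groups of $v$ such lags, and draw one lag uniformly from each group, independently. Let $a\equiv1$ and $f\equiv2$. Let $g$ be the sum of $b\cos(j\cdot\theta)$ over the lags drawn, where
$$b^2=\min\{r^{-2},\ \log(1+v/(2r))/K'\}.$$
Then $1\le f+g\le3$, condition (A3) holds, and $\Delta=2^{-q}rb$. By (4.1), the expectation in (4.3) is at most
$$\big(1+(e^{K'b^2}-1)/v\big)^r\le e^{1/2}.$$
Therefore, for every $3\le s\le M$,
$$\mathcal R\ge c\min\{1,s^2\log(1+M/s^2)/K\}.$$
This settles $s\le\sqrt M$. It also settles $\sqrt M<s<s_0$ for any constant $s_0$, because then $\psi\le C/K$.

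***Case 3: $\nu>4$, $s>\sqrt M$ and $s\ge s_0$.*** We hide a common shift of all coefficients behind rare patches of frequency zero. The priors are built by moment matching, as in [15] and, for a shift, [14]. The likelihood does not factorize over lags, so we compare the priors by interpolation. Below, $o(1)$ refers to $s\to\infty$, uniformly in $m$ and $n$.

*Step 1: The priors.* Let $a(0)=M^{2/(\nu-2)}$, and $a(\theta)=1$ for $\theta\neq0$. Then every $f$ with $0\le f\le4$ is admissible. For a small constant $\varepsilon\in(0,1]$, put
$$p=\frac s{4M},\qquad k=4+\Big\lceil\log_2\frac s{\sqrt M}\Big\rceil,\qquad b=\frac{\varepsilon k}s\sqrt{\min\{1,\psi\}},\qquad\mu=\frac{pb}{2k}.$$
Then $k\asymp\log(es^2/M)$, $k\le C\log s$, $b\le k/s$ and $M\mu=\varepsilon\sqrt{\min\{1,\psi\}}/8$. The definition of $\psi$ gives
$$K'b^2\le C\varepsilon^2k,\qquad K'(M\mu)^2\le C\varepsilon^2Ma(0).\tag{4.4}$$

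Let $P$ be an odd polynomial of degree at most $k$ with $|P|\le1$ on $[-b,b]$. Bernstein's inequality $|P'(x)|\le k/\sqrt{b^2-x^2}$ yields $|P(\mu)|\le2k\mu/b=p$. By the Hahn–Banach and Riesz theorems, the functional $P\mapsto(1-p)P(\mu)/p$ on odd polynomials of degree at most $k$ is represented by a signed measure on $[-b,b]$ of norm at most $1$. Reflect the negative part of this measure, and put the missing mass at zero. This gives a probability measure $\varpi$ representing the same functional.

Let $\pi_+=(1-p)\delta_{-\mu}+p\varpi$, and let $\pi_-$ be its reflection. The odd moments of $\pi_+$ vanish up to order $k$. So $\pi_+$ and $\pi_-$ have the same moments up to order $k$, mean zero, and variance at most $2pb^2$.

For $y\in[-b,b]^{\Lambda_+}$ define
$$f_y=2+\sum_{j\in\Lambda_+}y_j\cos(j\cdot\theta),\qquad f_y^\pm=f_y\pm\frac{M\mu}21\{\theta=0\}.$$
Since $1+2\sum_{\Lambda_+}\cos(j\cdot\theta)=M1\{\theta=0\}$, we have
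$$f_y^\pm=2\pm\frac\mu2+\sum_{j\in\Lambda_+}(y_j\pm\mu)\cos(j\cdot\theta).$$
The corresponding asymptotic variance is $2\pm|B|\mu/2+\sum_j\tau(j)y_j$. Under hypothesis $\pm$ we use $f_y^\pm$, with the $y_j$ i.i.d. from $\pi_\pm$.

*Step 2: Typical parameters.* Call $y$ *good* if $\max_\theta|f_y-2|\le1/2$. Put $\pi_u=(1-u)\pi_-+u\pi_+$ for $0\le u\le1$, and let $\boldsymbol\pi_u$ be the product measure. Under $\boldsymbol\pi_u$, the summands of $f_y(\theta)-2$ are independent, centered and bounded by $k/s$. Their total variance is at most $sb^2/4\le k^2/s$. Bernstein's exponential inequality and $M<s^2$ give
$$\boldsymbol\pi_u(y\text{ is not good})\le2M\exp(-s/(10k^2))=o(1/M),\tag{4.5}$$
uniformly in $u$.

Under hypothesis $\pm$, the number of non-zero $y_j\pm\mu$ is binomial with mean at most $s/8$. Also $|B|\mu\ge csb/k$, while $\sum_j\tau(j)y_j$ has variance at most $sb^2/4$. By Chebyshev's inequality, the following hold with probability $1-o(1)$:

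- $y$ is good;
- the field $\kappa X^{f_y^\pm,a}$ belongs to $\mathcal F_\nu(m,s)$;
- its asymptotic variance $\sigma^2$ satisfies $\pm(\sigma^2/\kappa^2-2)\ge|B|\mu/4$.

For good $y$, (4.2) and (4.4) bound the $\chi^2$-divergence of $\mathbb P_{f_y^\pm}$ from $\mathbb P_{f_y}$ by $e^{C\varepsilon^2}-1$. For small $\varepsilon$, their total variation distance is at most $1/16$.

*Step 3: Interpolation.* Let $\phi$ be a $[0,1]$-valued function of the counts. Put $G(y)=\mathbb E_{f_y}\phi$ if $\max_\theta|f_y-2|\le1$, and $G(y)=0$ otherwise. Let $\varsigma=\pi_+-\pi_-$, and let $y^{j,x}$ be $y$ with $y_j$ replaced by $x$. Then
$$\frac d{du}\int G\,d\boldsymbol\pi_u=\int\sum_{j\in\Lambda_+}\int G(y^{j,x})\,\varsigma(dx)\,\boldsymbol\pi_u(dy).$$
By (4.5), the $y$ that are not good contribute $o(1)$.

Fix a good $y$, and take $s_0$ so large that $2b\le1/2$. The sum over $j$ equals $\mathbb E_{f_y}(\phi W)$, where
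$$W=\sum_j\int\mathcal L_{(x-y_j)\cos(j\cdot\theta)}\,\varsigma(dx)$$
and the likelihood ratios are taken with respect to $\mathbb P_{f_y}$. Define
$$A_{jl}=\Big\langle\frac{\cos(j\cdot\theta)\cos(l\cdot\theta)}{f_ya}\Big\rangle,\qquad v_{h,j}=\int(x-y_j)^h\,\varsigma(dx).$$
Expanding the exponential in (4.2) gives
$$\mathbb E_{f_y}W^2=\sum_{h\ge0}\frac{K'^h}{h!}\sum_{j,l}A_{jl}^h\,v_{h,j}v_{h,l}.$$
Since $f_ya\ge1$, (4.1) shows that the positive semidefinite matrix $A$ has operator norm at most $1$. The same holds for $(A_{jl}^h)$ when $h\geq1$, because this is a principal submatrix of $A^{\otimes h}$.

Moment matching gives $v_{h,j}=0$ for $h\le k$. For all $h$,
$$|v_{h,j}|\le2\mu h(2b)^{h-1}+2p(2b)^h\le3p(4b)^h.$$
By (4.4) we can fix $\varepsilon$ so small that also $64eK'b^2\le k$. Using $h!\ge(h/e)^h$, we obtain
$$\mathbb E_{f_y}W^2\le\frac{9Mp^2}2\sum_{h>k}\Big(\frac{16eK'b^2}h\Big)^h\le\frac{3Mp^2}2\,4^{-k}\le\frac1{256}.$$
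Integrating over $u$ yields
$$\Big|\int G\,d\boldsymbol\pi_1-\int G\,d\boldsymbol\pi_0\Big|\le\frac1{16}+o(1).\tag{4.6}$$

*Step 4: Conclusion.* Suppose an estimator has maximal risk at most $\frac14(\kappa^2|B|\mu/4)^2$. Apply it to $\kappa X$, and let $\phi$ be the conditional probability, given the counts, that it exceeds $2\kappa^2$. Markov's inequality and Step 2 give
$$\int G\,d\boldsymbol\pi_1\ge\frac34-\frac1{16}-o(1),\qquad\int G\,d\boldsymbol\pi_0\le\frac14+\frac1{16}+o(1).$$
This contradicts (4.6) if $s_0$ is large. Hence $\mathcal R\ge c(M\mu)^2\ge c\min\{1,\psi\}$. ∎

**Proof of the upper bound in Theorem 2.1.** The estimator $0$ has risk at most $1$. If $k>L$ in Theorem 3.2, or $k>\ell$ in Theorem 3.3, then $\psi\ge c$ and this estimator suffices. Otherwise those theorems give $\mathcal R\le C\psi$. ∎

**Proof of Corollary 2.1.** Projecting an estimator onto $[0,1]$ does not increase its error. For estimators with values in $[0,1]$, uniform consistency is equivalent to the maximal risk tending to zero. So the criterion is $\psi\to0$, which is (b) when $\nu=4$. For $s=M$ we have
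$$\psi\asymp\big(M^{\nu/(\nu-2)}/K\big)^{\min\{1,\,2-4/\nu\}},$$
which gives (a). ∎

### 4.2 Proofs of Section 3

**Proof of Theorem 3.1.** Each $\hat\gamma_n(j)$ is unbiased and averages at least $2^{-q}N$ terms of variance at most $1$. Each term is correlated with at most $\prod_i(4m_i+1)\le2^qM$ terms. So $\operatorname{Var}\hat\gamma_n(j)\le4^qM/N$, and Minkowski's inequality gives the first bound.

For the second, let $0<\rho\le1/M$. Take independent patch fields $X'$ and $X''$ with the admissible pairs
$$(f',a')=(1-M\rho1\{\theta=0\},\,1),\qquad(f'',a'')=(M\rho1\{\theta=0\},\,1/\rho).$$
Since $f'+f''\equiv1$, the field $\xi=\kappa(X'+X'')/2$ is uncorrelated. It belongs to $\mathcal F_4(m,1)$. The patches of $X''$ have intensity $\rho^2/|B|$ per site and take the constant value $\sqrt{2/\rho}\cos\zeta$ on a translate of $B$.

Let $E_\rho$ be the event that exactly one patch of $X''$ meets $\Gamma_n$, that it lies inside $\Gamma_n$, and that $\cos^2\zeta\ge1/2$. Keep $m$ and $n$ fixed and let $\rho\to0$. Then $\mathbb P(E_\rho)\ge c\rho^2K$ for small $\rho$. The field $X'$ is bounded in $L^4$ and independent of $E_\rho$. So, conditionally on $E_\rho$,
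$$\rho\,\hat\gamma_n(j)\ge\frac{\kappa^2}4\,\frac{|B|\tau(j)}N-o_{\mathbb P}(1),\qquad j\in\Lambda.$$
As $\tau>0$ on $\Lambda$, all thresholds are exceeded with conditional probability tending to one. With the same limiting probability, $\hat\sigma^2_{n,c}-\sigma^2\ge cM^2/(N\rho)$. The risk is thus at least $c\rho^2K\cdot M^4/(N\rho)^2=cM^3/N$ for small $\rho$. ∎

**Lemma 4.2.** *Let $Y_1,\dots,Y_\ell$ be i.i.d. with $\|Y_1\|_r\le v$, where $1<r\le2$. Let $6\le k\le\ell$ and $\delta=64v(k/\ell)^{1-1/r}$. The error $Z$ of the median of means with $k$ groups satisfies*
$$\mathbb P(|Z|>\delta)\le2^{-k},\qquad\mathbb E\big(Z^21\{|Z|>\delta\}\big)\le3\delta^22^{-k},$$
*and $\mathbb E|Z|^u\le(1+u)\delta^u$ whenever $u>0$ and $k\ge2u+2$.*

*Proof.* The von Bahr–Esseen inequality [10] bounds the $r$-th absolute moment of a sum of independent centered variables by twice the sum of their $r$-th absolute moments. Each group has at least $\ell/(2k)$ members, so each group average has expected absolute error at most $\delta/16$. If $|Z|>x\delta$, at least half of the groups err by more than $x\delta$. Hence, for $x\ge1$,
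$$\mathbb P(|Z|>x\delta)\le2^k(16x)^{-k/2}=2^{-k}x^{-k/2}.$$
The claims follow by integration. ∎

From now on $I=\{j:\gamma(j)\ne0\}$, so that $|I|\le s$.

**Proof of Theorem 3.2.** By (A2), $\|V(j)\|_{\nu/2}\le1$. So Lemma 4.2 applies to $Z_j=\tilde\gamma(j)-\gamma(j)$ with $r=\nu/2$ and $v=1$. The $j$-th summand has error at most $\delta+|Z_j|$ for $j\in I$, and error $|Z_j|1\{|Z_j|>\delta\}$ for $j\notin I$. By Minkowski's inequality, the root mean squared error is at most
$$Cs\delta+CM\delta2^{-k/2}\le Cs\delta\le C\sqrt\psi.\qquad∎$$

The next lemma is where more than four moments are used.

**Lemma 4.3.** *If $\nu>4$, then $\|\sum_jz_jV(j)\|_2\le\|z\|_t$ for all $z\in\mathbb R^\Lambda$.*

*Proof.* By (A2), the map $z\mapsto\sum_jz_j\xi_j$ on complex vectors has norm at most $1$ from $\ell^2$ to $L^2$, and from $\ell^1$ to $L^\nu$. Apply the Riesz–Thorin theorem with weight $2/(\nu-2)$ on the second pair. The map then has norm at most $1$ from $\ell^t$ to $L^u$, where $1/u=1/2-1/\nu$. Now multiply by $\xi_0\in L^\nu$ and use Hölder's inequality. ∎

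**Lemma 4.4.** *Let $U_1,U_2,\dots$ be i.i.d. with mean $\eta$ and independent of $\Pi$. Assume that $\|\sum_jz_jU_1(j)\|_2\le2\|z\|_t$ for all $z$. Fix $\mu$, $\alpha$ and $J\subset\Lambda$, and suppose that $x_j=\omega(\eta_j+\mu)$ equals $x_*$ for all $j\notin I$. Then $\mathbb E\hat S_j=S(x_j)$ and*
$$\operatorname{Var}\sum_{j\in J}\hat S_j\le C\Big\{(1+\alpha)^R\big(s^{1+1/t}+M^2x_*^{2R}\big)+|J|e^{C_1\alpha}\Big\}.$$

*Proof.* Put
$$Q_{jl}=\mathbb E\,U_1(j)U_1(l),\qquad Y_j=\frac1\lambda\sum_{b\le\Pi}U_b(j),\qquad E_j(w)=\prod_{b\le\Pi}\Big(1+\frac{\mathrm iwU_b(j)}\lambda\Big).$$
Conditioning on $\Pi$ gives $\mathbb EY_j=\eta_j$, $\operatorname{Cov}(Y_j,Y_l)=Q_{jl}/\lambda$ and
$$\mathbb EE_j(w)=e^{\mathrm iw\eta_j},\qquad\mathbb E\,Y_jE_l(w)=\Big(\eta_j+\frac{\mathrm iwQ_{jl}}\lambda\Big)e^{\mathrm iw\eta_l},$$
$$\mathbb E\,E_j(w)E_l(w')=\exp\big(\mathrm iw\eta_j+\mathrm iw'\eta_l-ww'Q_{jl}/\lambda\big).$$
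Thus $\mathbb E\hat S_j=S(x_j)$. Expanding the factor $\exp(-ww'Q_{jl}/\lambda)$ yields
$$\operatorname{Cov}(\hat S_j,\hat S_l)=\sum_{h\ge1}\frac{\alpha^h}{h!}\,Q_{jl}^h\,S^{(h)}(x_j)S^{(h)}(x_l).$$

The assumption implies $|\sum_lQ_{jl}z_l|\le4\|z\|_t$. By duality, every row of $Q$ has $\ell^{t'}$-norm at most $4$. For $h>R$ this gives $\sum_l|Q_{jl}|^h\le4^h$. By (3.1), these orders contribute at most $|J|e^{C_1\alpha}$ to the variance.

For $h\le R$, the matrix $(Q_{jl}^h)$ is positive semidefinite. At the cost of a factor $2$ we may therefore treat $J\cap I$ and $J\setminus I$ separately. By Hölder's inequality, the quadratic form on $J\cap I$ is at most
$$C\sum_{j,l\in I}|Q_{jl}|\le Cs^{1+1/t}.$$
By the last bound in (3.1), the form on $J\setminus I$ is at most $CM^2x_*^{2R}$. ∎

**Proof of Theorem 3.3.** Part (a) follows from Lemma 4.3 with $z\equiv1$, since the estimator is unbiased and $2/t=\nu/(\nu-2)$.

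For (b) and (c), we may suppose that an infinite sequence of copies of $V$ is available. Indeed, $\mathbb P(\Pi>\ell)\le2/\ell\le C/K$, the estimator has error at most $1$ on this event, and both asserted bounds are at least $c/K$. We condition on $V_1,\dots,V_\ell$, which fixes $J$ and $\mu$.

(b) Lemma 4.4 applies with $x_j=\omega\gamma(j)$ and $x_*=0$. The conditional variance of the estimator is at most $C(s^2+|J|)/\lambda$. Put $\delta=64\sqrt{k/\ell}$ and $Z_j=\tilde\gamma(j)-\gamma(j)$. Lemma 4.2 gives
$$\mathbb E|J|\le s+M2^{-k}\le2s^2.$$
Since $T(0)=0$, the conditional bias is bounded by
$$\frac1\omega\sum_{j\in J\cap I}|T(\omega\gamma(j))|+\sum_{j\in I\setminus J}|\gamma(j)|\le\frac{C_0s}\omega+\sum_{j\in I}(\delta+|Z_j|).$$
The second moment of this bound is at most $Cs^2k/\ell$. As $k\asymp\log(1+M/s^2)$ and $\ell\asymp K$, part (b) follows.

(c) Subtracting the average of its coordinates at most doubles the $\ell^t$-norm of a vector. So Lemma 4.3 shows that Lemma 4.4 applies, with
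$$x_j=\omega\gamma(j)+x_*,\qquad x_*=\omega(\mu-\sigma^2/M).$$
Lemma 4.3 also gives $\|\bar V_1\|_2\le M^{-1/t'}$. By Lemma 4.2 with $r=2$ and $u=2R$,
$$\mathbb Ex_*^{2R}\le C\alpha^RM^{-2R/t'}\le C\alpha^RM^{-2-2/t'}.$$
Since $\alpha\le\log(es)\le\log(eM)$ and $t>1$, it follows that
$$(1+\alpha)^RM^2\,\mathbb Ex_*^{2R}\le C,\qquad(1+\alpha)^Rs^{1+1/t}\le Cs^2.$$
Moreover $Me^{C_1\alpha}=es^2$. The expected conditional variance of the estimator is therefore at most $Cs^2/\omega^2$.

The conditional bias, multiplied by $\omega$, equals
$$\sum_{j\in\Lambda}S(x_j)-\omega\sigma^2=MS(x_*)+\sum_{j\in I}\big(T(x_*)-T(x_j)\big).$$
By (3.1), its absolute value is at most $C_0M|x_*|^R+2C_0s$, so its second moment is at most $Cs^2$. Finally $\omega^2\asymp K\log(es^2/M)$, which proves (c). ∎
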